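# Shared Randomness and the Optimal Accuracy of Quantized Equilibrium Approximation in Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a processing center can approximate the equilibrium mean of an $n$-agent static mean-field game when every agent sends a single $k$-ary message. Each agent has a bounded scalar parameter. Its best response is Lipschitz in that parameter and contractive in the mean. The quantization method of Nekouei, Alpcan and Nair has error $O(1/k)$, and this order is shown to be optimal in the absence of shared randomness. Next, all parties are given a common random seed with $S$ values. If encoders may depend on the agent's index, the optimal worst-case root-mean-square error is of order $1/(k\sqrt{\min\{S,n\}})$. If all agents use the same encoder, the error is at least of order $1/(k\sqrt{\min\{S,k,\sqrt n\}})$, and this is attained with $S$ replaced by $\max\{1,S/\log k\}$. In particular, with a common encoder and a seed of $\log k+\log\log k$ bits, the optimal error is of order $k^{-3/2}+k^{-1}n^{-1/4}$. No longer seed improves it.

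## I. INTRODUCTION

The equilibrium of a large heterogeneous game depends on a private parameter of every agent. A center that wants to predict the equilibrium has to collect these parameters, and in a large population it can afford only a few bits from each agent. Nekouei, Alpcan and Nair [1] proposed that all agents apply one $k$-cell quantizer and that the center solve the equilibrium equation for the resulting histogram. For bounded parameters, their Proposition 4 gives an error of order $1/k$.

That error does not decrease with the population size, since the quantization errors of the agents may all point in the same direction. Unbiased rounding does not cure this. The center needs the average of a nonlinear function of the parameters, and the relevant function depends on the unknown equilibrium. The current paper asks how far the rate $1/k$ can be improved with the same messages, and which resources an improvement requires.

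### A. Related work

Estimation of a mean from very short messages has been studied in [2], [3], and recently without interaction in [4]. There the quantity to be averaged is known in advance. The authors of [5] used multi-resolution messages to estimate the minimizer of an average loss from independent samples. A tight trade-off between seed length and communication was established in [6] for distribution testing, where a shared bit is also worth half a transmitted bit.

The exponent $3/2$ is familiar from Bakhvalov's randomized quadrature of Lipschitz functions [7]. In that problem the measure is known, so cells of equal mass can be used. Here the measure is unknown and may be concentrated in a few cells. Multiscale sketches of concentrated measures appear in [8].

The schemes below borrow the multi-resolution decomposition from [5], [8], signed hashing from [9], and the idea of querying a known heavy set from [10]. Seeds are shortened by sampling a random table, as in [11]. The lower bounds use two-point arguments and the squared-cosine prior (see [12]).

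None of these works determines the error for arbitrary deterministic parameters and a common encoder. To the author's knowledge, the bounds below, including the $n^{-1/4}$ law, are new.

### B. Contributions

First, a game is constructed for each $k$ on which the lower bounds in Table I hold for all $n$ and $S$. They apply even to protocols designed for that game. Next, two protocols are proposed whose encoders do not depend on the game. The second keeps both features of the method in [1]: all agents use one encoder, and the center stores only a histogram of $k$ counts.

**Table I.** Order of the optimal worst-case root-mean-square error.

| Protocol | Lower bound | Upper bound |
|---|---|---|
| No seed | $1/k$ | $1/k$, from [1] |
| Indexed | $\dfrac{1}{k\sqrt{\min\{S,n\}}}$ | the same |
| Anonymous | $\dfrac{1}{k\sqrt{\min\{S,k,\sqrt n\}}}$ | the same, with $\max\{1,S/\log k\}$ for $S$ |

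Section II describes the model. Section III gives the lower boun, Section IV presents the protocols, and Section V concludes. Proofs are in the appendices.

## II. SYSTEM MODEL

There are $n\ge2$ agents. Agent $i$ has a deterministic parameter $\alpha_i\in[0,1)$ and an action in $[-1,1]$. Its best response to the average action $z$ of the others is ${\rm Br}(z,\alpha_i)$. As in [1], it is assumed that
$$|{\rm Br}(z,\alpha)-{\rm Br}(z',\alpha')|\le L_z|z-z'|+L|\alpha-\alpha'|, \tag{1}$$
where $0<L_z<1$ and $L>0$ are fixed. Every such function with values in $[-1,1]$ is the best response for the utility $-(x-{\rm Br}(z,\alpha))^2$.

The *equilibrium mean* $z_n$ is the unique solution of
$$z=F(z):=\frac1n\sum_{i=1}^n{\rm Br}(z,\alpha_i).$$
This is the quantity approximated by the quantization method of [1]. By Proposition 3 of that paper, it is within $O(1/n)$ of the mean variable of every agent at the Nash equilibrium.

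**Definition 1.** In a *$(k,S)$-protocol*, $k\ge 2$, a seed $\sigma$ is drawn uniformly from $\{1,\dots,S\}$ and is known to everyone. Each agent sends one of $k$ symbols, chosen as a function of its parameter, the seed and private random coins. The center knows ${\rm Br}$ and outputs an estimate $\hat z$, possibly using its own coins. The protocol is *indexed* if the encoder may depend on $i$. It is *anonymous* if all agents use the same encoder.

The *RMS error* is the supremum of $(\mathsf E|\hat z-z_n|^2)^{1/2}$ over all parameter vectors. Thus the parameters are arbitrary, but are fixed before the seed is drawn. The *mean absolute error* is defined in the same way.

Throughout, $\log$ has base two. The symbols $c$, $C$ and $\lesssim$ hide positive constants that depend only on $L$ and $L_z$.

## III. LIMITS ON ACCURACY

The next theorem applies to all protocols, including those whose encoders depend on ${\rm Br}$ and $n$.

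**Theorem 1.** For each $k\ge2$ there is a best response satisfying (1) with the following property. For all $n\ge2$ and $S\ge1$, every $(k,S)$-protocol has RMS error at least
$$\frac{c}{k\sqrt{\min\{S,n\}}},$$
and every anonymous $(k,S)$-protocol has RMS error at least
$$\frac{c}{k\sqrt{\min\{S,k,\sqrt n\}}}.$$

*Proof:* See Appendix I.

Taking $S=1$ shows that private randomness, agent-specific encoders and an unlimited population together cannot beat the rate $1/k$ of [1].

The term $\sqrt n$ comes from a dilemma. If an encoder rarely assigns the same symbol to distant parameters, a cluster of agents has too few symbols to describe itself. If it often does so, the center loses track of the locations of a spread-out population.

The next proposition shows that the dependence on $S$ is not caused merely by a few unlucky seeds.

**Proposition 1.** The two bounds of Theorem 1 also hold for the mean absolute error, with $S$ replaced by $S\log(kn)$ and by $S\log k$, respectively.

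*Proof:* See Appendix I.

## IV. APPROXIMATING THE EQUILIBRIUM MEAN AT THE PROCESSING CENTER

### 1) From averages to the fixed point

Let $1/h_0$ be a positive integer. Put $h_l=2^{-l}h_0$ and $\lfloor u\rfloor_l=h_l\lfloor u/h_l\rfloor$. Define ${\rm Br}_l(z,\alpha)={\rm Br}(\lfloor z\rfloor_l,\lfloor\alpha\rfloor_l)$ and, for $l\ge1$,
$$D_l=\frac{{\rm Br}_l-{\rm Br}_{l-1}}{(L+1)h_l},\qquad A_l(z)=\frac1n\sum_iD_l(z,\alpha_i).$$
Then $|D_l|\le1$, and $D_l$ depends only on $\lfloor z\rfloor_l$ and $\lfloor\alpha\rfloor_l$. The next lemma shows that pointwise estimates of the $A_l$ suffice.

**Lemma 1.** Suppose the center knows the histogram of the values $\lfloor\alpha_i\rfloor_0$. Suppose also that, for $1\le l\le J$ and every level-$l$ grid point $z$, it has an estimate with
$$\mathsf E\min\{(\hat A_l(z)-A_l(z))^2,1\}\le\delta_l^2 .$$
Then it can output $\hat z$ with $(\mathsf E|\hat z-z_n|^2)^{1/2}\lesssim h_J+\sum_lh_l\delta_l$.

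*Proof:* See Appendix II.

### 2) Indexed agents

Divide $[0,1)$ into $m$ equal *cells*. A *depth-$j$ probe* asks an agent whether its parameter lies in a specified one of the $2^j$ equal parts of its cell. A *random probe* has depth $j\le J$ with probability $1/(2j^2)$, with the part chosen uniformly, and is otherwise empty. Each part at depth $j$ is therefore probed with probability $1/T_j$, where $T_j=2j^22^j$.

**Lemma 2.** Let $M$ coordinates be divided into blocks of size at most $T$, where $T\ge2$, and let $1\le\kappa\le M$ be an integer. Independently for each seed value and each block, select at most one coordinate, each with probability $1/T$. Put
$$Z_\sigma(y)=\sum_ay_a\big(T\,\mathbf 1\{a\text{ is selected for }\sigma\}-1\big).$$
With probability at least $1-1/T$, every $y$ with $\|y\|_1\le1$ and $\|y\|_\infty\le1/\kappa$ satisfies
$$\frac1S\sum_\sigma\min\{Z_\sigma(y)^2,1\}\lesssim T\Big(\frac1\kappa+\frac{\log(2eMT/\kappa)}S\Big).$$

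*Proof:* See Appendix III.

Since $\sum_j1/T_j<1$, a single table of random probes satisfies Lemma 2 at all depths with positive probability. Such a table is fixed once and for all.

In the indexed protocol, $m=\lfloor k/2\rfloor$ and the table has one probe for each seed value and agent. An agent sends its cell and the answer to its probe.

**Theorem 2.** For all $k,n\ge2$ and $S\ge1$, there is an indexed $(k,S)$-protocol with RMS error at most $C/(k\sqrt{\min\{S,n\}})$ for every best response satisfying (1). Its encoders use no private coins and do not depend on ${\rm Br}$.

*Proof:* See Appendix III.

According to Theorems 1 and 2, each of the first $\log n$ seed bits is worth half a bit in every agent's message. Further seed bits are worth nothing.

### 3) Anonymous agents

Without indices, probes can be assigned to cells instead of agents. This works for lightly populated cells, but all agents in a crowded cell make correlated errors. The remedy is to let a few agents borrow the symbols of nearby cells. The following hashing rule is used.

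Let $M\ge2$ items be divided into groups, each with its own $B$ buckets. A *hash table* gives every item $a$, for every seed value, a bucket $b_\sigma(a)$ of its group and a sign $s_\sigma(a)$.

Consider an ordered list $a_1,\dots,a_\nu$ of distinct items, $\nu\le B/2$, and a vector $\theta$ supported on it. Go through the list in order. Let $P_i\ge1/2$ be the fraction of buckets in the group of $a_i$ that are unclaimed when $a_i$ is reached. If the bucket of $a_i$ is unclaimed, $a_i$ claims it and gives it the value $s_\sigma(a_i)\theta_{a_i}/P_i$. Buckets that are never claimed have value zero. For every item, define
$$e_\sigma(a)=s_\sigma(a)\times\big(\text{value of the bucket }b_\sigma(a)\big).$$
The center can evaluate $e_\sigma(a)$ from the bucket and the sign alone, and $|e_\sigma(a)|\le2\|\theta\|_\infty$.

**Lemma 3.** There is a hash table for which the following holds for every list, every $\theta$ and every $H\ge1$. Suppose $\|x\|_1\le2$, $|x_a|\le H/B$ off the list, and $|x_{a_i}|\le\eta_i$, where $\eta_i$ is nonincreasing and $\sum_i\eta_i\le H$. Then
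$$\frac1S\sum_\sigma\langle e_\sigma-\theta,x\rangle^2\lesssim\|\theta\|_\infty^2H\Big(\frac1B+\frac{\log M}S\Big).$$

*Proof:* See Appendix IV.

**Encoder.** Let $k\ge9$. Let $m$ be the largest power of two not exceeding $k/9$, and let $R=2^r$ be the largest not exceeding $\min\{m,\sqrt n\}$. Merge the $m$ cells into *groups* of $R$ consecutive cells. For $1\le j\le r$, the *depth-$j$ items* are the $2^j$ equal parts of each cell. Put
$$B_j=\lceil R/j^2\rceil,\qquad \phi_j=\frac1{8j^2R},\qquad \phi=\sum_j\phi_j\le\frac1{4R}.$$
For each depth, fix a table from Lemma 3 with $B_j$ buckets per group. Also fix a table of probes of depth at most $r$, with one probe for each seed value and cell. Every agent privately draws one of three roles.

- With probability $1/2$ it is a *surveyor* and sends its cell.
- With probability $\phi_j$ it is a *depth-$j$ hasher* and sends its group, together with the bucket and sign of its depth-$j$ item.
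- Otherwise it is a *prober* and sends its cell and the answer to that cell's probe.

Different roles use disjoint symbols. The number of symbols is at most $3m+2(m/R)\sum_jB_j\le9m\le k$.

**Decoder.** Take $h_0=R/m$ and $J=2r$ in Lemma 1. Every message reveals the sender's group, so the level-0 histogram is known. For $l\le r$, let $\hat A_l(z)$ be the sum of $D_l(z,\alpha_i)$ over the agents that are not hashers, divided by $(1-\phi)n$.

For $l=r+j$, write $t=2^j$ and $B=B_j$. Let $w_v$ be $4/n$ times the number of surveyors in cell $v$. Call $v$ *heavy* if $w_v\ge16t^{2/3}/B$, and *light* otherwise. From each heavy cell the center draws
$$g_v=\min\{t,\lfloor w_vB/8\rfloor\}$$
distinct depth-$j$ items uniformly at random. It lists them in nonincreasing order of $w_v$. Since $\sum_vw_v\le4$, the list has length at most $B/2$. With $\theta_a=(t/g_v)D_l(z,a)$ on the list, the estimate is
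$$\hat A_l(z)=\frac{2T_j}n\sum_{i\in Y_j}D_l(z,\alpha_i)+\frac1{n\phi_j}\sum_{i\text{ a depth-}j\text{ hasher}}e_\sigma(\text{item of }i). \tag{2}$$
Here $Y_j$ is the set of probers in light cells that answer yes to a depth-$j$ probe.

**Theorem 3.** For all $k,n\ge2$ and $S\ge1$, there is an anonymous $(k,S)$-protocol with RMS error at most
$$\frac C{k\sqrt{\min\{\max\{1,S/\log k\},\,k,\,\sqrt n\}}}$$
for every best response satisfying (1). Its encoder does not depend on ${\rm Br}$, and the center uses only the histogram of the messages.

*Proof:* See Appendix V.

**Corollary 1.** Over all seed lengths, the optimal worst-case RMS error of anonymous protocols is of order $k^{-3/2}+k^{-1}n^{-1/4}$. To attain this order, $\log\min\{k,\sqrt n\}-O(1)$ seed bits are necessary, and $\log\min\{k,\sqrt n\}+\log\log k$ bits are sufficient.

*Proof:* Combine Theorems 1 and 3.

Thus, for $n\ge k^2$, a short broadcast reduces the error of [1] from $k^{-1}$ to $k^{-3/2}$ with the same uplink and the same number of stored counts.

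## V. CONCLUSIONS

The accuracy of one-message equilibrium approximation was characterized for contractive games with bounded scalar parameters. The rate $1/k$ is optimal without a seed. With a seed, the optimal rate is $k^{-1}n^{-1/2}$ for indexed agents and $k^{-3/2}+k^{-1}n^{-1/4}$ for anonymous agents.

For short seeds, a factor of at most $\sqrt{\log k}$ remains between the anonymous RMS bounds, and the bounds for the mean absolute error also differ by logarithmic factors. The tables are obtained by random selection, and explicit constructions are not given.

## APPENDIX I: PROOF OF THEOREM 1 AND PROPOSITION 1

### A. The game

Let $\ell=\min\{L,L_z\}$, let $M$ be the power of two in $[16k,32k)$, and put $\xi=\ell^2/(32M)$. The *label* $a\in\{0,\dots,M\}$ stands for the parameter $1/2-a/(2M)$.

Define *tests* $\theta^0,\dots,\theta^M$ on the labels as follows. Let $\theta^0_a=a$. For $j\ge1$, let $(\theta^j_1,\dots,\theta^j_M)$ be row $j$ of a Hadamard matrix, and let $\theta^j_0=0$.

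Put $z^0=0$ and $I_0=[0,\ell/32]$. For $j\ge1$, put
$$z^j=\frac\ell8+\frac{(j-1)\ell}{8M},\qquad I_j=[z^j-\xi,z^j+\xi].$$
For $z\in I_j$, set ${\rm Br}=\xi\theta^j_a$ at label $a$. Interpolate linearly in $z$ between these intervals, extend by constants beyond them, and then interpolate linearly in $\alpha$. For $\alpha\ge1/2$, set ${\rm Br}=\ell(\alpha-1/2)$.

Between $I_0$ and $I_1$, the gap is at least $\ell/16$ and the change is at most $\ell^2/16$. Between later intervals, the gap is at least $\ell/(16M)$ and the change is at most $\ell^2/(16M)$. Between adjacent labels, the slope in $\alpha$ is at most $4M\xi\le L$. Hence (1) holds.

Give labels $a_1,\dots,a_N$ to $N=\lfloor n/2\rfloor$ agents. Give the other agents a common parameter in $[1/2,1)$ that makes their contribution to $F$ equal to $z^j$. This is possible because $z^j<\ell/4$. Substitution shows that
$$z_n=z^j+\xi\frac Nn\Theta\in I_j,\qquad \Theta=\frac1N\sum_{i=1}^N\theta^j_{a_i}.$$
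A protocol therefore yields an estimate $\hat\Theta$ whose error is at most $Ck$ times the error of $\hat z$. The encoders of the first $N$ agents do not depend on $j$, and the other messages carry no information about the labels.

Let $\rho$ be the supremum of $\mathsf E|\hat\Theta-\Theta|$ over tests and labels. Random labels may be used to bound $\rho$ from below.

For every subspace $V\subset\mathbb R^M$ with orthogonal projection $\Pi_V$, orthogonality of the Hadamard rows gives
$$\frac1M\sum_{j=1}^M\|\Pi_V\theta^j\|_2^2=\dim V. \tag{3}$$
Let $Q_{i\sigma}$ be the $k\times M$ matrix of probabilities with which agent $i$ sends each symbol on the labels $1,\dots,M$. Its kernel has dimension at least $M-k$, and every vector in the kernel has coordinate sum zero. By (3), there is a Hadamard test $\theta$ whose projections $w_{i\sigma}$ on these kernels satisfy
$$\frac1{NS}\sum_{i,\sigma}\|w_{i\sigma}\|_2^2\ge\frac M2. \tag{4}$$

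### B. The seed term

Let $K=NM$ in general, and $K=M$ for anonymous protocols. Put $\tau^2=\min\{S,2\ln(8K)\}$ and $u_{ia}^2=S^{-1}\sum_\sigma w_{i\sigma}(a)^2$. For $g\in\{\pm1\}^S$ and $1\le a\le M$, define
$$P_{i,g}(a)=\frac1{2M}\Big(u_{ia}+\frac1{\tau\sqrt S}\sum_\sigma g_\sigma w_{i\sigma}(a)\Big).$$
The sum over $a$ does not depend on $g$. It is at most $1/2$, because $\sum_au_{ia}^2\le M$. Assign the remaining mass to label 0.

Call $g$ *good* if all these numbers are nonnegative. If $\tau^2=S$, every $g$ is good by the Cauchy–Schwarz inequality. Otherwise there are at most $K$ distinct constraints. By Hoeffding's inequality, each fails for a uniform $g$ with probability at most $2e^{-\tau^2/2}$. In both cases at least $3/4$ of all $g$ are good.

For good $g$, draw the labels independently from the $P_{i,g}$. Under seed $\sigma$, flipping $g_\sigma$ leaves the law of the messages unchanged. It changes $\mathsf E\Theta$ by
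$$\Delta_\sigma=\frac1{NM\tau\sqrt S}\sum_i\|w_{i\sigma}\|_2^2 .$$
So if $g$ and its flip are both good, the two conditional mean absolute errors add up to at least $\Delta_\sigma$. This happens for at least half of all $g$. Averaging and using (4) gives
$$\rho\ge\frac1{4S}\sum_\sigma\Delta_\sigma\ge\frac1{8\tau\sqrt S}. \tag{5}$$

Now freeze the seed at one value and apply (5) with $S=1$. Some input has conditional mean absolute error at least $1/8$ under that seed. Therefore the RMS error of $\hat\Theta$ is at least $1/(8\sqrt S)$.

### C. The population term

Draw the labels independently and uniformly from $\{1,\dots,M\}$. Given the seed and the messages, they remain independent. Let $a_i'$ be conditionally independent copies, and put $d_i=\theta_{a_i}-\theta_{a_i'}$. The $d_i$ are conditionally independent and symmetric. For any test, the triangle inequality and Khintchine's inequality give
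$$\mathsf E|\hat\Theta-\Theta|\ge\frac1{2N}\mathsf E\Big|\sum_id_i\Big|\ge\frac cN\,\mathsf E\Big(\sum_id_i^2\Big)^{1/2}. \tag{6}$$
This also holds conditionally on the seed.

Use the test in (4). Fix $\sigma$, and let $y_i$ be the message of agent $i$. For every function $f$ of the message, Jensen's inequality gives
$$\mathsf E(\theta_{a_i}-f(y_i))^2\ge\frac1M\|\theta-Q_{i\sigma}^\top f\|_2^2\ge\frac1M\|w_{i\sigma}\|_2^2 .$$
Taking $f$ to be the conditional mean and using (4) shows that $\mathsf E\sum_id_i^2\ge N$. Since $\sum_id_i^2\le4N$, (6) yields
$$\rho\ge c/\sqrt N. \tag{7}$$

### D. The anonymity term

Let the protocol be anonymous. Let $W$ be the smaller of $M$ and the power of two in $[8\sqrt N,16\sqrt N)$. It will be shown that
$$\rho\ge c/\sqrt W. \tag{8}$$
For a uniform label $a$ and its conditional copy $a'$, put $\psi_\sigma=\Pr(|a-a'|>W\mid\sigma)$.

*Case 1: $\psi_\sigma>W/N$ for at least half of the seeds.* Then $W<M$, so $W\ge8\sqrt N$. Use uniform labels and the test $\theta^0$. For each such seed, the number of $i$ with $|d_i|>W$ is binomial with mean greater than the integer $W$. It is therefore at least $W$ with probability at least $1/2$. By (6), $\rho\ge cW^{3/2}/N\ge c/\sqrt W$.

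*Case 2: $\psi_\sigma\le W/N$ for at least half of the seeds.* Fix such a seed. For each symbol $y$, choose a label $\mu_y$ that minimizes $\Pr(|a-\mu_y|>W\mid y)$. Put $\psi(a)=\Pr(|a-\mu_y|>W\mid a)$. By the choice of $\mu_y$, the average of $\psi(a)$ is at most $\psi_\sigma\le W/N$.

Divide $\{1,\dots,M\}$ into intervals of $W$ labels. Call $y$ *local* to an interval $I$ if $\mu_y$ is within distance $W$ of $I$. Each symbol is local to at most three intervals. Let $V_{I\sigma}$ be the space of vectors $v$ supported on $I$ such that

- $\sum_av_a=0$;
- $\sum_aQ_\sigma(y|a)v_a=0$ for every $y$ local to $I$;
- $v_a=0$ whenever $\psi(a)>8W/N$.

Averaged over $I$, the number of constraints is at most $1+3kW/M+W/8\le W/2$. By (3), one can fix an interval $I$ and a Hadamard test $\theta$, independently of the seed, such that
$$\frac1S\sum_\sigma\|w_\sigma\|_2^2\ge\frac W4. \tag{9}$$
Here $w_\sigma=\Pi_{V_{I\sigma}}\theta$ for the seeds of this case, and $w_\sigma=0$ for the others. Note that $\|w_\sigma\|_2^2\le W$.

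Draw $x\in[-1,1]^I$ from the density $q(x)=\prod_a\cos^2(\pi x_a/2)$. Given $x$, draw the labels independently from $P_x(a)=(2+x_a)/(3W)$ for $a\in I$, with the remaining mass on label 0. Put $v=w_\sigma/(\pi\sqrt W)$, so that $\|v\|_2\le1/\pi$. Each factor of $q$ has Fisher information $\pi^2$. Hence $\|q(\cdot+v)-q\|_1\le\pi\|v\|_2\le1$, and
$$\int\min\{q(x),q(x+v)\}\,dx\ge\tfrac12. \tag{10}$$

Suppose $x$ and $x+v$ both lie in the cube. The two laws of one message agree on the local symbols. By the Cauchy–Schwarz inequality and $P_x(a)\ge1/(3W)$, their chi-square divergence is at most
$$\sum_{y\text{ not local}}\ \sum_{a\in I}Q_\sigma(y|a)\frac{v_a^2}{3W}\le\sum_{a\in I}\frac{\psi(a)v_a^2}{3W}\le\frac8{3\pi^2N}\le\frac1{3N}.$$
By Pinsker's inequality, the two laws of all $N$ messages are within total variation distance $1/2$.

On the other hand, $\bar\Theta(x)=\mathsf E[\Theta\mid x]$ changes by $\Delta_\sigma=\|w_\sigma\|_2^2/(3\pi W^{3/2})$. The mean absolute errors of $\hat\Theta$ as an estimate of $\bar\Theta$, at $x$ and at $x+v$, therefore add up to at least $\Delta_\sigma/2$. By (10) and (9),
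$$\mathsf E|\hat\Theta-\bar\Theta(x)|\ge\frac1{8S}\sum_\sigma\Delta_\sigma\ge\frac1{96\pi\sqrt W}.$$
Since $\mathsf E|\Theta-\bar\Theta(x)|\le1/\sqrt N$, it follows that $\rho+1/\sqrt N\ge c/\sqrt W$. Together with (7), this proves (8).

Finally, $W$ is of order $\min\{k,\sqrt n\}$. Proposition 1 follows from (5), (7) and (8). Theorem 1 follows from (7), (8) and the RMS bound at the end of part B. ∎

## APPENDIX II: PROOF OF LEMMA 1

Put $K=L+1$, $\gamma=1-L_z$ and $\Lambda=8K/\gamma$. Truncate each $\hat A_l$ to $[-1,1]$. Its error is then at most 2, and its RMS error is at most $2\delta_l$. Define
$$\hat F(z)=\frac1n\sum_i{\rm Br}_0(z,\alpha_i)+K\sum_{l=1}^Jh_l\hat A_l(\lfloor z\rfloor_l).$$
Let $\hat z$ minimize $|\hat F(z)-z|$ over the level-$J$ grid in $[-1,1]$.

Let $E_l$ be the largest error of $\hat A_l$ at the level-$l$ grid points within $(\Lambda+1)h_l$ of $z_n$. These points are deterministic and number at most $2\Lambda+3$. Thus $(\mathsf EE_l^2)^{1/2}\lesssim\delta_l$.

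Consider any $z$. A level with $\Lambda h_l\ge|z-z_n|$ contributes at most $Kh_lE_l$ to $|\hat F(z)-F(z)|$. All other levels together contribute at most $4K|z-z_n|/\Lambda$. Hence
$$|\hat F(z)-F(z)|\le Kh_J+K\sum_lh_lE_l+\frac\gamma2|z-z_n|. \tag{11}$$
With $z^\circ=\lfloor z_n\rfloor_J$, contraction and the choice of $\hat z$ give
$$\gamma|\hat z-z_n|\le|F(\hat z)-\hat z|\le|\hat F(\hat z)-F(\hat z)|+|\hat F(z^\circ)-F(z^\circ)|+2h_J .$$
Applying (11) twice yields $|\hat z-z_n|\lesssim h_J+\sum_lh_lE_l$. Minkowski's inequality completes the proof. ∎

## APPENDIX III: PROOF OF LEMMA 2 AND THEOREM 2

*Lemma 2.* Let $\varphi(u)=u^2$ for $|u|\le1$, and $\varphi(u)=2|u|-1$ otherwise. This function is convex and dominates $\min\{u^2,1\}$. It therefore suffices to bound $\sum_\sigma\varphi(Z_\sigma(y))$ at the extreme points $y$. These have $\kappa$ entries equal to $\pm1/\kappa$, and there are at most $(2eM/\kappa)^\kappa$ of them.

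For such a $y$, the variable $Z_\sigma$ is a sum of independent centered block variables. Each is bounded by $2T/\kappa$, and their total variance is at most $T/\kappa$. Bernstein's inequality gives
$$\Pr(|Z_\sigma|\ge u)\le2\exp\Big(-\frac\kappa T\,\frac{u^2}{2+4u/3}\Big)\le2\exp\Big(-\frac{\kappa\varphi(u)}{4T}\Big).$$
Integration shows that $\mathsf E\exp(\kappa\varphi(Z_\sigma)/(8T))\le3$. The $Z_\sigma$ are independent, so
$$\sum_\sigma\varphi(Z_\sigma)\le\frac{8T}\kappa(S\ln3+\beta)$$
except with probability $e^{-\beta}$. Take $\beta=\kappa\ln(2eMT/\kappa)$ and apply the union bound. ∎

*Theorem 2.* Use Lemma 1 with $h_0=1/m$ and $J=\lceil\log n\rceil$. Let $\hat A_j(z)$ be $T_j/n$ times the sum of $D_j(z,\alpha_i)$ over the agents that answer yes to a depth-$j$ probe. The center knows these summands.

Apply Lemma 2 with one block of $2^j$ coordinates per agent, $T=T_j$ and $\kappa=n$. Let $y$ have the entry $D_j(z,\alpha_i)/n$ at the part containing $\alpha_i$, and zeros elsewhere in block $i$. Then $\hat A_j(z)-A_j(z)=Z_\sigma(y)$, so one may take $\delta_j^2\lesssim j^32^j/\min\{S,n\}$. The series $\sum_j2^{-j/2}j^{3/2}$ converges, and Lemma 1 gives the result. ∎

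## APPENDIX IV: PROOF OF LEMMA 3

Choose all buckets and signs uniformly and independently. By linearity in $\theta$, assume $\|\theta\|_\infty\le1$. Put $\zeta_a=e_\sigma(a)-\theta_a$. For a fixed seed value, reveal the listed items in order and then the other items.

With conditional probability $P_i$, the item $a_i$ claims its bucket. Then $\zeta_{a_i}=\theta_{a_i}(1/P_i-1)$, which has magnitude at most $2(i-1)/B$. Otherwise, which has probability at most $(i-1)/B$, its random sign gives $\zeta_{a_i}$ conditional mean $-\theta_{a_i}$ and magnitude at most 3.

Thus the $\zeta_{a_i}$ are martingale differences bounded by 3, with conditional variance at most $11(i-1)/B$. In particular $\zeta_{a_1}=0$. The unlisted items continue this sequence, with $|\zeta_a|\le2$.

Divide the items other than $a_1$ into *classes*. For $s=2,4,8,\dots$, the class of scale $s$ consists of the $a_i$ with $s/2<i\le s$. The unlisted items form one more class, of scale $s=B$. In a class of scale $s$, the conditional variances are at most $9p$, where $p=\min\{1,11s/(9B)\}$.

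First let $\theta$ have entries $\pm1$ on the list, and let $x$ have exactly $\kappa$ nonzero entries, $1\le\kappa\le s$, all equal to $\pm1$ and all in one class. Put $Z=\sum_ax_a\zeta_a$. The Bennett bound for each increment, convexity in $p$, and the inequality $e^u-u\le e^{u^2}$ give
$$\mathsf Ee^{\lambda Z}\le\big(1+p(e^{3|\lambda|}-1-3|\lambda|)\big)^\kappa\le1-p+pe^{9\kappa\lambda^2}.$$
Average this over a centered Gaussian $\lambda$ of variance $1/(24\kappa)$. The result is $\mathsf Ee^{Z^2/(48\kappa)}\le1+p$. By independence of the seed values,
$$\sum_\sigma Z_\sigma^2\le48\kappa\big(pS+3s\ln(2M+1)\big)$$
except with probability $(2M+1)^{-3s}$.

The variables $Z_\sigma$ depend on the list and on $\theta$ only through their first $s$ entries. Including $x$, there are at most $(2M+1)^{2s}$ configurations for a class of scale $s$. The total failure probability is at most $2\sum_{s\ge1}5^{-s}<1$. Fix a table for which no failure occurs, and put $\Gamma=1/B+(\log M)/S$.

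By convexity, separately in $\theta$ and in $x$, the bound $S^{-1}\sum_\sigma Z_\sigma^2\lesssim\kappa s\Gamma$ now holds for all $\|\theta\|_\infty\le1$ and all $x$ in the class with $\|x\|_\infty\le1$ and $\|x\|_1\le\kappa$.

Let $x'\ne0$ be the restriction of the vector in the lemma to a class of scale $s$. Put $\omega=\max\{\|x'\|_\infty,\|x'\|_1/s\}$ and $\kappa=\lceil\|x'\|_1/\omega\rceil$. Then $\kappa\le s$ and $\kappa\omega\le2\|x'\|_1$. Applying the bound to $x'/\omega$ shows that this class contributes RMS error at most $C(s\omega\|x'\|_1\Gamma)^{1/2}$.

Monotonicity of the $\eta_i$ gives
$$\sum_{\text{classes}}s\omega\le\|x\|_1+H+4\sum_i\eta_i\le7H .$$
The Minkowski and Cauchy–Schwarz inequalities bound the total RMS error by $C(H\Gamma)^{1/2}$. ∎

## APPENDIX V: PROOF OF THEOREM 3

For $k<9$ the claimed bound is a constant, so assume $k\ge9$. Recall that $n\ge R^2$.

*Coarse levels.* For $l\le r$, the estimate $\hat A_l(z)$ is unbiased, with variance at most $\phi/((1-\phi)n)\le1/(Rn)$. Therefore
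$$\sum_{l\le r}h_l\delta_l\le\frac Rm\cdot\frac1{\sqrt{Rn}}\le\frac1{m\sqrt R}. \tag{12}$$

*Cell masses.* Let $p_v$ be the fraction of all agents in cell $v$. Let $\mathcal E$ be the event that $p_v\le\max\{w_v,1/R\}$ for all $v$. At most $R$ cells have $p_v>1/R$, and each of them contains more than $n/R\ge R$ agents. Hoeffding's inequality gives
$$\Pr(\mathcal E^c)\le Re^{-R/8}\lesssim1/R .$$
This event depends only on the set of surveyors. On $\mathcal E$, heavy cells satisfy $p_v\le w_v$ and light cells satisfy $p_v\le16t^{2/3}/B$, because $B\le R$.

*Fine levels.* Fix $l=r+j$ and $z$, and write $D_a=D_l(z,a)$. Let $x_a$ be $2/n$ times the number of non-surveyors in item $a$. Let $x'_a\le x_a$ be defined in the same way for probers. Then $\|x\|_1\le2$, and the $x$-mass of cell $v$ is at most $2p_v$.

Put $\Gamma=1/R+(\log k)/S$. The error of (2) is the sum of the following six terms. Second moments in steps 3 to 5 are taken on $\mathcal E$.

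1. *Omitting surveyors.* The difference $\langle D,x\rangle-A_l(z)$ is centered and has variance at most $1/n$.

2. *Omitting hashers in light cells.* Replacing $x$ by $x'$ on the light cells costs at most $\|x-x'\|_1$. Its second moment is at most $4(\phi^2+\phi/n)\lesssim1/R^2$.

3. *Probing.* Condition on all roles. Let $y_a=D_ax'_a/2$ on the light cells, and $y_a=0$ elsewhere. The first term of (2) equals $\sum_{\text{light}}D_ax'_a+2Z_\sigma(y)$. Lemma 2 applies with the cells as blocks and $\kappa=\lfloor B/(16t^{2/3})\rfloor$. It gives $\mathsf E\min\{Z_\sigma(y)^2,1\}\lesssim j^4t^{5/3}\Gamma$. If $\kappa=0$, this bound holds trivially.

4. *Drawing the list.* Given the surveyors, $\langle\theta,x\rangle$ is unbiased for $\sum_{\text{heavy}}D_ax_a$. Cells with $g_v=t$ contribute no variance. Any other heavy cell has $g_v\ge w_vB/16$. Under sampling without replacement, it contributes variance at most
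$$\frac t{g_v}\sum_{a\in v}x_a^2\le\frac{32t}B\sum_{a\in v}x_a .$$
The total variance is at most $64t/B$.

5. *Hashing.* Condition on the surveyors and the list. Every heavy cell has $g_v\ge t^{2/3}$, so $\|\theta\|_\infty\le t^{1/3}$. A listed item in cell $v$ satisfies $x_a\le2w_v$. These bounds are nonincreasing along the list and sum to at most $8t$. An unlisted item lies either in a light cell or in a heavy cell with $w_v<8t/B$, so it satisfies $x_a\le32t/B$. Lemma 3, with $H=32t$ and $M=mt\le k^2$, gives $\mathsf E\langle e_\sigma-\theta,x\rangle^2\lesssim j^2t^{5/3}\Gamma$.

6. *Sampling hashers.* Condition on the surveyors, the list and the seed. Each non-surveyor is independently a depth-$j$ hasher with probability $2\phi_j$. The second term of (2) therefore has mean $\langle e_\sigma,x\rangle$. Its variance is at most $8t^{2/3}/(n\phi_j)\le64j^2t^{2/3}/R$.

The function $u\mapsto\min\{|u|,1\}$ is subadditive. Combining the six bounds with the bound on $\Pr(\mathcal E^c)$, one may take
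$$\delta_{r+j}=\min\{1,\;Cj^22^{5j/6}\sqrt\Gamma\}.$$
Since $h_{r+j}=2^{-j}/m$ and $\sum_jj^22^{-j/6}<\infty$, the fine levels contribute at most $(C/m)\min\{1,\sqrt\Gamma\}$. Also $h_J=1/(mR)$.

By (12) and Lemma 1, the RMS error is at most $(C/m)\min\{1,\sqrt\Gamma\}$. Finally, $m$ is of order $k$ and $R$ is of order $\min\{k,\sqrt n\}$, which gives the stated bound. ∎

## REFERENCES

[1] E. Nekouei, T. Alpcan and G. Nair, "Nash equilibrium approximation under communication and computation constraints in large-scale non-cooperative games," arXiv:1704.05653, 2017.

[2] Z.-Q. Luo, "Universal decentralized estimation in a bandwidth constrained sensor network," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] R. Ben-Basat, M. Mitzenmacher and S. Vargaftik, "How to send a real number using a single bit (and some shared randomness)," *Proc. ICALP*, 2021.

[4] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564, 2026.

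[5] S. Salehkaleybar, A. Sharifnassab and S. J. Golestani, "One-shot federated learning: Theoretical limits and algorithms to achieve them," *J. Mach. Learn. Res.*, vol. 22, 2021.

[6] J. Acharya, C. L. Canonne, Y. Han, Z. Sun and H. Tyagi, "Domain compression and its application to randomness-optimal distributed goodness-of-fit," *Proc. COLT*, 2020.

[7] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," 1959; English translation in *J. Complexity*, vol. 31, 2015.

[8] P. Indyk and E. Price, "K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance," *Proc. STOC*, 2011.

[9] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," *Proc. ICALP*, 2002.

[10] E. Price, "Efficient sketches for the set query problem," *Proc. SODA*, 2011.

[11] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.

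[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
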